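\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\tb}{\boldsymbol{t}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\la}{\boldsymbol{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OP}{O_{\mathbb{P}}}

\newtheorem{assumption}{Assumption}[section]
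\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\title{Blind inverse problems with overlapping spikes\\ and an unknown subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an image is a superposition of overlapping spikes, each blurred by its own impulse response, and that the responses span a finite dimensional subspace which is itself unknown. Does the image reveal the subspace and the blur? We show that it does, up to one translation common to the whole field, in the following setting. The spikes form a Poisson process of any fixed density, with unknown weights, in white Gaussian noise of any fixed level. The responses are compactly supported and form a connected family, whose complex span contains no nontrivial translate or directional derivative of one of its nonzero elements. If the law of the sources varies slowly, a spectral method recovers the subspace on any fixed frequency grid from one image with $N$ spikes, at the rate $N^{-1/2}$ in dimension $D\leq 2$. A product-convolution operator with unknown filters is recovered at the same rate if its spatial variations lie in a known finite dimensional space, and at the pointwise rate $N^{-1/(D+2)}$ otherwise. For arbitrary integrable filters, we prove that the third cumulant determines such an operator up to translation, among models in which no proper subspace carries a positive mass of responses. The first two cumulants do not suffice.
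\end{abstract}

\section{Introduction}

Consider a fluorescence microscope pointed at a densely labelled specimen. Each emitter produces a spot whose shape depends on its place in the field, and possibly on hidden variables such as its depth. The spots overlap everywhere and may be fainter than the noise. We would like to calibrate the microscope from this image alone.

Writing $\tau_{\xb}h=h(\cdot-\xb)$, the image takes the form
\begin{equation}\label{eq:model}
y=\sum_n w_n\,\tau_{\xb_n}h_n+b,
\end{equation}
with locations $\xb_n\in\R^D$, weights $w_n$, impulse responses $h_n$ and noise $b$. The main example is $h_n=\sum_{j=1}^J g_j(\xb_n)e_j$. Then $y=\bar A\mu+b$, where $\mu=\sum_n w_n\delta_{\xb_n}$ and
\begin{equation}\label{eq:pc}
\bar A\mu=\sum_{j=1}^J e_j\star(g_j\mu)
\end{equation}
is a product-convolution operator, a standard model of space-varying blur \cite{EW}.

Debarnot and Weiss \cite{DW} proved that an operator can be estimated stably when it lies in a \emph{known subspace} and is observed on \emph{isolated spikes} with known weights. They single out the first two hypotheses as the main limitations of their theory. Removing both raises the following difficulties.
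\begin{enumerate}[label=\alph*)]
\item The filters $e_j$ are unknown functions, so the problem is no longer bilinear in finitely many unknowns.
\item No impulse response can be cut out of the image, or even detected.
\item The weights and the density of the sources are unknown.
\item The image is unchanged if each pair $(\xb_n,h_n)$ is replaced by $(\xb_n-\tb_n,\tau_{\tb_n}h_n)$, with a different $\tb_n$ for each source. A method that estimates each response only up to translation therefore leaves the geometry of the scene undetermined.
\end{enumerate}
We show that the \emph{existence} of a finite dimensional subspace can replace the knowledge of it. In particular, it reduces the ambiguity in d) to a single translation. Our estimation results use the following model.

\begin{assumption}[The impulse responses]\label{ass:V}
The responses lie in $\Vc_1=\{h\in\Vc:\int h=1\}$, where $\Vc$ is an unknown subspace, of dimension at most $J$, of real square integrable functions supported in $[-1,1]^D$.
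\end{assumption}

\begin{assumption}[The sources]\label{ass:sources}
Let $\mathcal K\subset(\R\setminus\{0\})\times\Vc_1$ be compact and let $\Lambda\neq 0$ be an unknown finite positive measure on $[0,1]^D\times\mathcal K$. The triples $(\ub_n,w_n,h_n)$ form a Poisson process of intensity $L^D\Lambda$, and $\xb_n=L\ub_n$. The support $\Hc$ of the marginal of $\Lambda$ in $h$ is connected and spans $\Vc$.
\end{assumption}

\begin{assumption}[The observations]\label{ass:obs}
The noise $b$ is white Gaussian, of unknown level $\sigma\geq0$, and independent of the sources. One of the following holds.
\begin{description}
\item[a) A single image.] We observe $y$ once, and $L\to\infty$. We have $\Lambda=\Lambda_{\ub}(dw,dh)\,d\ub$, and there is a constant $C_\Lambda$ such that
\begin{equation}\label{eq:slow}
\Big|\int F\,d\Lambda_{\ub}-\int F\,d\Lambda_{\ub'}\Big|\leq C_\Lambda\|\ub-\ub'\|_2
\end{equation}
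for all $\ub,\ub'\in[0,1]^D$ and all $1$-Lipschitz functions $F:\mathcal K\to[-1,1]$. We set $\epsilon=L^{-D/2}+L^{-1}$.
\item[b) Multiple frames.] The size $L$ is fixed and we observe $T\to\infty$ independent copies of $y$. No regularity is required of $\Lambda$. We set $\epsilon=T^{-1/2}$.
\end{description}
\end{assumption}

Let $N$ be the expected total number of spikes. Then $\epsilon\asymp N^{-1/2}$ in case b), and also in case a) if $D\leq2$. In case a) the density of the sources stays fixed as the field grows, and it can be as large as we like. For instance, take a positive Lipschitz density, independent weights with a common law, and $h_n=\sum_j g_j(\xb_n/L)e_j$ with Lipschitz maps $g_j$. Then \eqref{eq:slow} holds and $\Hc$ is connected.

\subsection{Our contribution}

The first three results below concern subspaces in which the location of a spike is identifiable (Assumption \ref{ass:ident}). This is the location hypothesis of \cite{DW} together with an infinitesimal version of it. It holds for generic filters and for every space of even filters.
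\begin{itemize}
\item We prove that this hypothesis is \emph{equivalent} to an algebraic property: every homogeneous polynomial of large degree on $\Vc$ is the restriction of a translation invariant polynomial (Theorem \ref{thm:span}).
\item We deduce an algorithm, made of finitely many eigenvector computations, which recovers $\Vc$ with error $\OP(\epsilon)$ on any fixed frequency grid, up to one translation (Theorem \ref{thm:subspace}). It locates no spike, and the responses need not be functions of the position.
\item From a single image, we recover the operator \eqref{eq:pc} with unknown filters in the same sense. The error is $\OP(\epsilon)$ if the maps $g_j$ lie in a known finite dimensional space, and $\OP(N^{-1/(D+2)})$ at each point otherwise (Theorem \ref{thm:operator}).
\item We prove a uniqueness theorem for arbitrary integrable filters, including band-limited ones. Among models in which no proper subspace carries a positive mass of responses, the third cumulant determines a product-convolution operator up to translation (Theorem \ref{thm:third}). The order three is optimal (Proposition \ref{prop:second}).
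\end{itemize}

These results have limitations. They do not contain those of \cite{DW}, which allow deterministic locations, general operators and finitely many samples. Our rates require Poisson sources, compactly supported responses and a continuously observed image. They hold for a fixed model, with constants that deteriorate as the density, the noise or the grid grows. The algorithm uses cumulants of order $8$ for generic filters, and our bound on the order for arbitrary identifiable subspaces is $4J3^J$. We have not tested it numerically.

\subsection{Related works}

\paragraph{Known subspaces}
Lifting \cite{ARR} was extended to off-the-grid spikes in \cite{Chi}, and to responses that change from one spike to the next in \cite{YTW,CGMW}. These works assume a known subspace, which their guarantees draw at random. The subspace in \cite{DW} is deterministic, but it is still known.

\paragraph{Learning the responses}
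Models of a microscope are commonly learned from beads or isolated emitters \cite{DEMW,Liu}. The recent network of \cite{Nguyen} estimates space-varying responses from one image without such emitters. It is trained on simulated aberrations and validated experimentally.

\paragraph{Higher order statistics}
A single compactly supported function is determined up to translation by its bispectrum \cite{BLW,YI}. We use the functional equation behind this fact, as well as the classical recursive determination of phases. Cumulants are the basis of fluctuation microscopy \cite{SOFI}, and autocorrelations can recover a repeated pattern without detecting its occurrences \cite{MTD}. For a discrete filter, Giannakis' formula \cite{Gia} reads the taps from a third cumulant by placing two arguments at opposite ends of the support. The proof of Theorem \ref{thm:third} is a continuous, space-varying counterpart of that idea, in a setting where the support may have no ends. Discrete time-varying channels with known basis functions are treated in \cite{TG}. Independent component analysis \cite{Comon} separates finitely many linearly independent responses, but does not address difficulty d).

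\paragraph{Multi-reference alignment}
The closest work is that of Landa and Shkolnisky \cite{LS}. They estimate an unknown low-rank covariance from signals observed under unknown cyclic shifts, using the power spectrum and the trispectrum. The signals are observed one at a time, the shifts lie on a grid, the factors are Gaussian, and a technical rank condition is assumed. The idea that low rank can fix the phases lost by invariant statistics appears there. Here the signals are superimposed, the shifts are continuous, and the law of the responses is unknown. Mixtures of finitely many shapes are studied in \cite{Perry}.

\section{Preliminaries}

The proofs are gathered in Section \ref{sec:proofs}.

\subsection{Notation}

A hat denotes an estimate. The Fourier transform is $\Fc f(\om)=\int f(\zb)e^{-i\om\cdot\zb}\,d\zb$, and the dot product is bilinear on $\C^D$. The canonical basis of $\R^D$ is $\one_1,\dots,\one_D$. We write $\Vc_\C$ for the complex span of $\Vc$ and $\Pi_{\mathcal W}$ for the orthogonal projector onto $\mathcal W$. The notation $X=\OP(\epsilon)$ means that $X/\epsilon$ is bounded in probability as $L$ or $T$ tends to infinity.

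We fix a grid $\Gamma=\delta\{-n_0,\dots,n_0\}^D$, with arbitrary $\delta>0$ and $n_0\geq1$, and set $\Fc_\Gamma f=(\Fc f(\om))_{\om\in\Gamma}$. For $\delta\leq\pi$, these are proportional to the first Fourier coefficients of a response on a cube containing its support.

We use complex polynomials in indeterminates $Z_{\om}$, $\om\in\R^D$. The value $p(f)$ of a polynomial at a function $f$ is obtained by setting $Z_{\om}=\Fc f(\om)$. The monomial $Z_{\om_1}\cdots Z_{\om_k}$ has \emph{frequency} $\om_1+\dots+\om_k$. A polynomial has frequency $\et$ if all its monomials do, and then
\begin{equation}\label{eq:covariant}
p(\tau_{\xb}f)=e^{-i\et\cdot\xb}p(f).
\end{equation}
The polynomial $p^*$ is obtained by conjugating the coefficients and replacing each $Z_{\om}$ by $Z_{-\om}$. Thus $p^*(f)=\overline{p(f)}$ for real $f$. Note that $Z_0=1$ on $\Vc_1$.

\subsection{A further assumption}

\begin{assumption}[Identifiability of a location]\label{ass:ident}
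For every nonzero $f\in\Vc_\C$, we have
\[
\tau_{\tb}f\notin\Vc_\C\ \text{ for all }\tb\in\R^D\setminus\{0\},
\qquad
\la\cdot\nabla f\notin\Vc_\C\ \text{ for all }\la\in\C^D\setminus\{0\},
\]
where derivatives are taken in the sense of distributions.
\end{assumption}

\subsection{Some intuition on Assumption \ref{ass:ident}}

\paragraph{A geometric condition}
The first half says that $\|\Pi_{\Vc}\Pi_{\tau_{\tb}\Vc}\|<1$ for $\tb\neq0$. This is the condition used in \cite{DW} to locate one spike when $\Vc$ is known. The second half excludes the same ambiguity at first order, including along complex directions.

Every space of even filters satisfies both. Indeed, if $f$ and $\tau_{\tb}f$ are even with $\tb\neq0$, then $f$ is periodic and compactly supported, hence zero. If $f$ and $\la\cdot\nabla f$ are even, then the latter is also odd, so $(\la\cdot\om)\Fc f(\om)=0$ and again $f=0$.

\paragraph{An algebraic condition}
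Let $P_k$ be the space of homogeneous polynomial functions of degree $k$ on $\Vc_\C$. Let $S_k(\et)\subseteq P_k$ be the span of the monomials of degree $k$ and frequency $\et$, evaluated on $\Vc_\C$.

\begin{theorem}[Invariant polynomials span all polynomials]\label{thm:span}
Under Assumption \ref{ass:V}, the following are equivalent.
\begin{enumerate}[label=\roman*)]
\item Assumption \ref{ass:ident} holds.
\item $S_k(0)=P_k$ for some $k\geq1$.
\item $S_k(\et)=P_k$ for all $k\geq J3^J$ and all $\et\in\R^D$.
\end{enumerate}
\end{theorem}

We call $k\geq2$ \emph{admissible} if $S_k(\et)=P_k$ for all $\et\in\Gamma$. An admissible degree exists exactly when Assumption \ref{ass:ident} holds, and $J3^J$ is then one. Usually a much smaller one works.

\begin{proposition}[Generic filters]\label{prop:generic}
For $(e_1,\dots,e_J)$ in a dense open subset of $L^2([-1,1]^D)^J$, the degree $k=2$ is admissible for $\mathrm{span}(e_1,\dots,e_J)$.
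\end{proposition}

\subsection{What the image measures}

Fix $k\geq2$ and set $m=4k$. Let $\Q$ be the probability measure proportional to $w^m\Lambda$. For a polynomial $p$ of degree at most $m$, define
\begin{equation}\label{eq:M}
M(p)=\int p(\tau_{L\ub}h)\,\Q(d\ub,dw,dh).
\end{equation}
This is an average over single noiseless spikes. If $p$ has frequency $0$, it equals $\int p(h)\,d\Q$. We estimate it by cumulants. For vectors $Y^1,\dots,Y^m\in\C^m$, consider
\begin{equation}\label{eq:cum}
\sum_{\{B_1,\dots,B_r\}}(-1)^{r-1}(r-1)!\prod_{a=1}^r\prod_{j\in B_a}Y^a_j,
\end{equation}
where the sum runs over the partitions of $\{1,\dots,m\}$ and the blocks are ordered by their least elements. If the $Y^a$ are independent copies of a random vector, the mean of \eqref{eq:cum} is the joint cumulant of its coordinates.

Given a monomial $p$, multiply it by a power of $Z_0$ to bring it to the form $Z_{\om_1}\cdots Z_{\om_m}$.
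\begin{description}
\item[Case a).] Neighbouring patches play the role of independent copies. Let $\Zc=\Z^D\cap[9m+4,L-9m-4]^D$. Let $\Omega_1=[-\frac12,\frac12]^D$ and $\Omega_j=[-3,3]^D$ for $j\geq2$. For $\zb\in\Zc$, take
\[
Y^a_j=\int_{\Omega_j}y(\zb+9a\one_1+\vb)\,e^{-i\om_j\cdot\vb}\,d\vb.
\]
\item[Case b).] Split the frames into $\lfloor T/m\rfloor$ batches of size $m$, indexed by $\zb\in\Zc$. For the batch $y^1,\dots,y^m$, take $Y^a_j=\int_{[-1,L+1]^D}y^a(\vb)e^{-i\om_j\cdot\vb}\,d\vb$.
\end{description}
In both cases, let $U_{\zb}(p)$ be the average of \eqref{eq:cum} over the orderings of $\om_1,\dots,\om_m$, and extend $U_{\zb}$ linearly. Since $y$ is real, $U_{\zb}(p^*)=\overline{U_{\zb}(p)}$. We set
\begin{equation}\label{eq:Mhat}
\hat M(p)=\sum_{\zb\in\Zc}U_{\zb}(p)\Big/\sum_{\zb\in\Zc}U_{\zb}(1).
\end{equation}

\begin{proposition}[Estimating the moments]\label{prop:moments}
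Let Assumptions \ref{ass:V}--\ref{ass:obs} hold. Let $p$ be a fixed polynomial of degree at most $m$, which has frequency $0$ in case a). Then $\hat M(p)=M(p)+\OP(\epsilon)$.

In case a), for deterministic nonempty sets $\Zc'\subseteq\Zc$ and uniformly bounded deterministic numbers $\phi_{\zb}$, we also have
\begin{equation}\label{eq:local}
\frac1{|\Zc'|}\sum_{\zb\in\Zc'}\phi_{\zb}\Big(U_{\zb}(p)-\int w^mp(h)\,d\Lambda_{\zb/L}\Big)=\OP\big(|\Zc'|^{-1/2}+L^{-1}\big).
\end{equation}
\end{proposition}

\section{Main results}

\subsection{A two-step recovery algorithm}

Let $k$ be admissible. Since $Z_0^k\in P_k=S_k(\et)$, there is a polynomial $s_{\et}$ of frequency $\et$ which equals $1$ on $\Vc_1$. By \eqref{eq:covariant},
\[
s_{\et}(\tau_{\xb}h)=e^{-i\et\cdot\xb}\qquad\text{for all }h\in\Vc_1.
\]
This polynomial reads the position of a spike whatever its shape. It depends on the unknown $\Vc$, but we can recognize it from the data: as functions on $\Hc$, only its multiples map $S_k(0)$ into $S_k(\et)$ by multiplication. Testing this property involves only moments of frequency $0$.

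Set $I=\binom{J+k-1}{k}$. For each $\et\in\Gamma$, draw $I$ independent monomials $p_{\et,1},\dots,p_{\et,I}$ of degree $k$ and frequency $\et$, taking the first $k-1$ frequencies independent standard Gaussian. Almost surely they span $S_k(\et)$, because a suitable minor of their coefficient matrix is a nonzero analytic function of the frequencies. We regard such a draw as fixed. We also fix a threshold $\kappa>0$.

\paragraph{Step 1: learning to read positions}
\begin{enumerate}[label=\roman*)]
\item For each $\et\in\Gamma$, diagonalize the Hermitian form $c\mapsto\hat M(pp^*)$ on $\C^I$, where $p=\sum_jc_jp_{\et,j}$. Keep the eigenvectors with eigenvalue above $\kappa$. Rescale them to obtain polynomials $q_{\et,j}$ with $\hat M(q_{\et,j}q_{\et,l}^*)=\delta_{jl}$.
\item Let $\hat s_{\et}$ minimize the Hermitian form
\begin{equation}\label{eq:energy}
\hat E_{\et}(s)=\sum_j\Big(\hat M(s\,q_{0,j}\,s^*q_{0,j}^*)-\sum_l\big|\hat M(s\,q_{0,j}\,q_{\et,l}^*)\big|^2\Big)
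\end{equation}
over $s=\sum_lc_lq_{\et,l}$ with $\|c\|_2=1$. This is an eigenvector problem.
\item Reset $\hat s_0=1$ and $\hat s_{-\delta\one_d}=\hat s_{\delta\one_d}^*$. Visit the points with $\|\et\|_1\geq2\delta$ by increasing $\ell^1$-norm. Write $\et=\et'+\et''$, where $\et''=\pm\delta\one_d$ and $\|\et'\|_1<\|\et\|_1$. Multiply $\hat s_{\et}$ by the unimodular number which makes $\hat M(\hat s_{\et'}\hat s_{\et''}\hat s_{\et}^*)$ positive.
\end{enumerate}

\paragraph{Step 2: recovering the responses}
For $\om\in\Gamma$, set
\begin{equation}\label{eq:H}
H_{\om}=Z_{\om}\,\hat s_{\om}^*.
\end{equation}
This polynomial has frequency $0$: the second factor cancels the phase due to the position. Let $\hat\Vc\subseteq\C^\Gamma$ be the span of the eigenvectors with eigenvalue above $\kappa$ of the matrix $\big(\hat M(H_{\om}H_{\om'}^*)\big)_{\om,\om'\in\Gamma}$.

If an operation is undefined, here or below, the output is set to $0$. The procedure does not use the noise level or any information on $\Lambda$.

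\subsection{Estimating the subspace}

We begin with arbitrary perturbations of the moments. Let $\theta$ be the maximum of $|\hat M(p)-M(p)|$ over the monomials of frequency $0$ and degree at most $m$ in the indeterminates $Z_{\pm\om}$, where $\om$ belongs to $\Gamma$ or occurs in some $p_{\et,j}$. There are finitely many such monomials.

\begin{theorem}[Stability of the algorithm]\label{thm:stability}
Let Assumptions \ref{ass:V} and \ref{ass:sources} hold and let $k$ be admissible. There is a constant $C$, depending only on $\Gamma$, on the monomials $p_{\et,j}$ and on the law of $h$ under $\Q$, with the following property. If $C\theta\leq\kappa\leq1/C$, then the coefficients of the $\hat s_{\et}$ are bounded by $C$, and there is $\tb\in\R^D$ such that
\begin{equation}\label{eq:reader}
|\hat s_{\om}(h)-e^{i\om\cdot\tb}|\leq C\theta,
\qquad
|H_{\om}(h)-\Fc(\tau_{\tb}h)(\om)|\leq C\theta
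\end{equation}
for all $\om\in\Gamma$ and $h\in\Hc$. Moreover $\|\Pi_{\hat\Vc}-\Pi_{\Fc_\Gamma(\tau_{\tb}\Vc_\C)}\|\leq C\theta$.
\end{theorem}

No separation between the sources and no size of the field enters this constant.

\begin{theorem}[Recovery of an unknown subspace]\label{thm:subspace}
Let Assumptions \ref{ass:V}--\ref{ass:obs} and \ref{ass:ident} hold. Run the algorithm with $\kappa=\sqrt\epsilon$ and an admissible degree, for instance $k=J3^J$. Then there is a random vector $\tb\in\R^D$ such that
\[
\big\|\Pi_{\hat\Vc}-\Pi_{\Fc_\Gamma(\tau_{\tb}\Vc_\C)}\big\|=\OP(\epsilon).
\]
In particular, for $D\leq2$, a single image gives the error $\OP(N^{-1/2})$ at every fixed density and noise level.
\end{theorem}

\subsection{Estimating the operator}

In case a), we say that the image is \emph{produced by an operator} if, for every $\ub\in[0,1]^D$, the measure $\Lambda_{\ub}$ is nonzero and carried by $\{h=\bar h_{\ub}\}$ for some $\bar h_{\ub}\in\Vc_1$. This is the model \eqref{eq:pc}, with $\bar A\delta_{\xb}=\tau_{\xb}\bar h_{\xb/L}$. We distinguish two situations.

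\begin{description}
\item[\emph{Known variations.}] Suppose that $\bar h_{\ub}=\sum_{l=1}^Kf_l(\ub)\bar\gamma_l$. The functions $f_l$ are known, real, Lipschitz and linearly independent, for example monomials. The filters $\bar\gamma_l\in\Vc$ are unknown. With $f=(f_1,\dots,f_K)^T$, solve for each $\om\in\Gamma$
\begin{equation}\label{eq:ls}
\Big(\sum_{\zb\in\Zc}U_{\zb}(1)f(\zb/L)f(\zb/L)^T\Big)\hat\gamma(\om)=\sum_{\zb\in\Zc}U_{\zb}(H_{\om})f(\zb/L),
\end{equation}
and set $\hat a_{\ub}(\om)=f(\ub)\cdot\hat\gamma(\om)$.
\item[\emph{Unknown variations.}] Let $\Zc_{\ub}=\{\zb\in\Zc:\|\zb/L-\ub\|_\infty\leq L^{-D/(D+2)}\}$ and set
\[
\hat a_{\ub}(\om)=\sum_{\zb\in\Zc_{\ub}}U_{\zb}(H_{\om})\Big/\sum_{\zb\in\Zc_{\ub}}U_{\zb}(1).
\]
\end{description}

\begin{theorem}[Recovery of the operator]\label{thm:operator}
Under the hypotheses of Theorem \ref{thm:subspace}, the following hold with the same vector $\tb$.
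\begin{enumerate}[label=\roman*)]
\item For a single image produced by an operator with known variations,
\[
\sup_{\ub\in[0,1]^D}\|\hat a_{\ub}-\Fc_\Gamma(\tau_{\tb}\bar h_{\ub})\|_2=\OP(\epsilon).
\]
\item For a single image produced by an operator with unknown variations, and each $\ub\in[0,1]^D$,
\[
\|\hat a_{\ub}-\Fc_\Gamma(\tau_{\tb}\bar h_{\ub})\|_2=\OP(N^{-1/(D+2)}).
\]
\item For multiple frames, and all $\et,\om\in\Gamma$,
\[
\hat M(\hat s_{\et}H_{\om})=\int e^{-i\et\cdot(L\ub-\tb)}\,\Fc(\tau_{\tb}h)(\om)\,d\Q+\OP(N^{-1/2}).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Three comments are in order.
\begin{itemize}
\item The vector $\tb$ does not depend on $\ub$, which settles difficulty d). Item iii) gives the joint Fourier coefficients of the space-varying response weighted by the distribution of the sources, and $\om=0$ gives those of that distribution. It applies to sources on filaments and to responses that vary arbitrarily fast.
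\item The order $N^{-1/2}$ is the usual parametric limit. Take $J=1$ and $\sigma>0$, and perturb the response by $\vartheta e$ with $\int e=0$. Even if the locations and weights are revealed, the Kullback--Leibler divergence is $\vartheta^2\E\|e\star\mu\|_2^2/(2\sigma^2)=O(N\vartheta^2)$ in case a). Perturbations of size $o(N^{-1/2})$ are thus undetectable.
\item Connectedness cannot simply be dropped. If $\Hc$ consists of two responses, one of them can be translated alone, its sources being moved the other way.
\end{itemize}
\end{remark}

\subsection{The case of arbitrary filters}

We now drop all the previous assumptions and ask only for uniqueness. A \emph{configuration} consists of a nonzero finite signed measure $\rho$ with compact support in $\R^D$, a finite dimensional real subspace $\Vc\subset L^1(\R^D)$, and a bounded Borel map $\xb\mapsto h_{\xb}\in\Vc$ with $\int h_{\xb}=1$. Set
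\[
K_r=\int(\tau_{\xb}h_{\xb})^{\otimes r}\,\rho(d\xb)\in L^1(\R^{rD}).
\]
For Poisson sources seen through the operator $\delta_{\xb}\mapsto\tau_{\xb}h_{\xb}$, the third cumulant of the image is $K_3$, where $\rho$ is the intensity multiplied by the third moment of the weights. Independent Gaussian noise and a deterministic background do not affect it.

We call the configuration \emph{diffuse} if $|\rho|(\{\xb:h_{\xb}\in\mathcal W\})=0$ for every proper subspace $\mathcal W$ of $\Vc$. Convolutions are always diffuse. So are configurations in which $\xb\mapsto h_{\xb}$ is real analytic on a connected open set, its values there span $\Vc$, and $\rho$ is absolutely continuous and carried by that set. This condition concerns only $\rho$ and the maps $g_j$ in \eqref{eq:pc}.

\begin{theorem}[The third cumulant determines the operator]\label{thm:third}
Let $(\rho,\Vc,h)$ and $(\rho',\Vc',h')$ be diffuse configurations, possibly of different dimensions. They have the same $K_3$ if and only if there is $\tb\in\R^D$ such that
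\begin{equation}\label{eq:equiv}
\rho=\tau_{\tb}\rho'\qquad\text{and}\qquad h_{\xb}=\tau_{-\tb}h'_{\xb-\tb}\quad\text{for $|\rho|$-almost every }\xb.
\end{equation}
\end{theorem}

Here $\Vc$ may contain translates and derivatives of its elements, so the theorem covers subspaces in which a single isolated spike cannot be located. We claim no rate in this generality.

\begin{proposition}[Two cumulants do not suffice]\label{prop:second}
For $D=2$ there are two diffuse configurations with the same $K_1$ and $K_2$ which satisfy \eqref{eq:equiv} for no $\tb$. They share the same positive measure $\rho$ and the same three-dimensional space $\Vc$, and their responses are affine in $\xb$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

Let $\Rc$ be the ring of Fourier transforms of compactly supported complex measures on $\R^D$. Its elements are entire functions, so it is an integral domain. The following lemma is used twice.

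\begin{lemma}\label{lem:exp}
Let $\Fc\nu$ and $\Fc\nu'$ be nonzero elements of $\Rc$, and let $r=\Fc\nu/\Fc\nu'$. If $\nabla r/r$ is constant, then $\nu=c\,\tau_{\tb}\nu'$ for some $c\neq0$ and $\tb\in\R^D$.
\end{lemma}

\begin{proof}
We have $r(\om)=ce^{\la\cdot\om}$ for some $\la\in\C^D$, and we must show that $\vb=\operatorname{Re}\la$ is zero. Suppose not. Choose a real $\om_0$ with $\Fc\nu'(\om_0)\neq0$ and let $F(s)=\Fc\nu'(\om_0+s\vb)$. For $a$ large enough, $e^{ias}F(s)$ is a nonzero bounded holomorphic function in the upper half-plane. Hence $\int_\R\log|F(s)|(1+s^2)^{-1}ds>-\infty$ \cite[Chapter II]{Garnett}. But $\Fc\nu$ is bounded on $\R^D$, so $F(s)=O(e^{-s\|\vb\|_2^2})$ as $s\to+\infty$. The integral is then $-\infty$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:span}}

We use Mumford's regularity bound in the following form; see \cite{BM} and the introduction of \cite{KP}. Let $X$ be a smooth irreducible nondegenerate complex projective variety of dimension $n$ and degree $d\geq2$. For $r\geq(n+1)(d-2)+1$, every global section of $\mathcal O_X(r)$ is the restriction of a form of degree $r$ on the ambient space.

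\begin{proof}
Clearly iii) implies ii).

\emph{ii) implies i).} Let $f\in\Vc_\C$ be nonzero. If $\tau_{\tb}f\in\Vc_\C$, then by \eqref{eq:covariant} all elements of $P_k$ take the same value at $f$ and $\tau_{\tb}f$. Applying this to powers of linear forms shows that the two functions are proportional, so $\tb=0$.

Now suppose that $f'=\la\cdot\nabla f\in\Vc_\C$. The derivative at $f$, in the direction $f'$, of a monomial $p$ of frequency $\et$ is $i(\la\cdot\et)p(f)$. It vanishes for $\et=0$. Hence $\ell(f)^{k-1}\ell(f')=0$ for every linear form $\ell$. This gives $f'=0$, and so $\la=0$.

\emph{i) implies iii).} We may assume that $\dim\Vc=J$. The $Z_{\om}$ span $P_1$, and $Z_{\om}S_k(\et-\om)\subseteq S_{k+1}(\et)$. So if $S_k(\et)=P_k$ for all $\et$, the same holds in all higher degrees. It suffices to treat one degree $k\leq J3^J$.

For $f\neq0$, the entire function $\al\mapsto\Fc f(\al)\Fc f(\et-\al)$ does not vanish identically on $\R^D$. Therefore
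\begin{equation}\label{eq:bpf}
\text{the elements of $S_2(\et)$ have no common zero in $\Vc_\C\setminus\{0\}$.}
\end{equation}
This settles the case $J=1$. Let $J\geq2$, and consider the bispectrum
\[
B_f(\al,\be)=\Fc f(\al)\,\Fc f(\be)\,\Fc f(-\al-\be).
\]
It is not identically zero for $f\neq0$. The cubics $f\mapsto B_f(\al,\be)$ span $S_3(0)$, so they define a morphism $\Phi:\mathbb P(\Vc_\C)\to\mathbb P(S_3(0)^*)$. We claim that it is an embedding.

Suppose that $B_f=cB_{f'}$ with $f,f'\neq0$. The meromorphic function $r=\Fc f/\Fc f'$ satisfies $r(\al)r(\be)r(-\al-\be)=c$. Taking the logarithmic gradient in $\al$ shows that $\nabla r/r$ has the same value at $\al$ and $-\al-\be$, so it is constant. Lemma \ref{lem:exp} gives $f=c'\tau_{\tb}f'$, and Assumption \ref{ass:ident} forces $\tb=0$. Thus $\Phi$ is injective.

Suppose next that the derivative of $B$ at $f\neq0$ in the direction $f'\in\Vc_\C$ equals $cB_f$. Then $r=\Fc f'/\Fc f$ satisfies $r(\al)+r(\be)+r(-\al-\be)=c$. Differentiating in $\al$ shows that $\nabla r$ is constant, so $f'=c'f+\la\cdot\nabla f$ for some $c'\in\C$ and $\la\in\C^D$. Assumption \ref{ass:ident} forces $\la=0$. Thus the differential of $\Phi$ is injective.

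It follows that $\Phi$ is an isomorphism onto a smooth nondegenerate variety $X$ of dimension $J-1$ and degree $3^{J-1}$. The sections of $\mathcal O_X(r)$ correspond to $P_{3r}$. Take $r=J3^{J-1}-1$. By Mumford's bound, $P_{3r}$ is spanned by products of $r$ elements of $S_3(0)$. Hence $S_{3r}(0)=P_{3r}$.

Finally, by \eqref{eq:bpf}, $J$ general elements of $S_2(\et)$ have no common zero in $\mathbb P^{J-1}$, so they form a regular sequence. The quotient by the ideal they generate has Hilbert series $(1+s)^J$, and it therefore vanishes in degrees above $J$. Since $3r+2=J3^J-1>J$, we obtain
\[
P_{3r+2}=S_2(\et)\cdot P_{3r}=S_2(\et)\cdot S_{3r}(0)\subseteq S_{3r+2}(\et).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:generic}}

\begin{proof}
As $\Gamma$ is finite, we can fix $\et$. By duality, $S_2(\et)=P_2$ as soon as the functions
\[
F_{jl}(\om)=\Fc e_j(\om)\Fc e_l(\et-\om)+\Fc e_l(\om)\Fc e_j(\et-\om),\qquad j\leq l,
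\]
are linearly independent. Their Gram determinant in $L^2([0,1]^D)$ is a continuous polynomial in $(e_1,\dots,e_J)$. It is enough to show that it is nonzero somewhere.

Take $e\neq0$ supported in $[-\frac12,\frac12]^D$, a small vector $\vb\neq0$, $\tb_j=4^j\vb$ and $e_j=\tau_{\tb_j}e+\tau_{-\tb_j}e$. After division by $\Fc e(\om)\Fc e(\et-\om)$, the function $F_{jl}$ is a combination of the exponentials $e^{i(\pm\tb_j\pm\tb_l)\cdot\om}$. The coefficient of $e^{i(\tb_j+\tb_l)\cdot\om}$ is $e^{-i\tb_j\cdot\et}+e^{-i\tb_l\cdot\et}$, which is nonzero for small $\vb$. No other $F_{j'l'}$ contains this exponential: the sums $4^j+4^l$ are distinct, positive and congruent to $2$ modulo $3$, whereas the differences are multiples of $3$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:moments}}

\begin{proof}
We use Campbell's formula: the joint cumulant of the sums of functions $F_1,\dots,F_r$ over a Poisson process is the integral of $F_1\cdots F_r$ against the intensity. The noise contributes only to cumulants of order two.

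In case b), the $U_{\zb}(p)$ are therefore independent and identically distributed, with finite variance and mean $L^D\int w^mp(\tau_{L\ub}h)\,d\Lambda$. This mean is positive for $p=1$, and Chebyshev's inequality concludes.

In case a), we may assume that $p=Z_{\om_1}\cdots Z_{\om_m}$ with $\sum_j\om_j=0$.

\emph{The variance.} The vector $Y^a$ depends only on the sources and the noise in $\zb+9a\one_1+[-4,4]^D$. These cubes are disjoint and lie in $[0,L]^D$. Hence $Y^1,\dots,Y^m$ are independent. Likewise $U_{\zb}(p)$ and $U_{\zb'}(p)$ are independent when $\|\zb-\zb'\|_\infty>9m$. The masses of the $\Lambda_{\ub}$ are bounded, so each moment of $Y^a$ is bounded uniformly in $\zb$ and $L$. The left-hand side of \eqref{eq:local} thus has variance $O(|\Zc'|^{-1})$.

\emph{The mean.} Put $\psi_j(\xb,h)=\int_{\Omega_j}h(\vb-\xb)e^{-i\om_j\cdot\vb}\,d\vb$. The joint cumulant of $(Y^a_j)_{j\in B}$ is
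\[
\int_{[-4,4]^D}\int w^{|B|}\prod_{j\in B}\psi_j(\xb,h)\;\Lambda_{(\zb+9a\one_1+\xb)/L}(dw,dh)\,d\xb,
\]
plus a noise term independent of $a$ and $\zb$ if $|B|=2$. By \eqref{eq:slow}, replacing the inner measure by $\Lambda_{\zb/L}$ changes this by $O(1/L)$, uniformly in $\zb$. Moments are polynomials in cumulants. So, up to $O(1/L)$, the mean of \eqref{eq:cum} is the one obtained for the stationary process of intensity $\Lambda_{\zb/L}\,d\xb$. For that process the $Y^a$ have a common law, and the mean is
\[
\int w^m\int_{\R^D}\prod_{j=1}^m\psi_j(\xb,h)\,d\xb\;d\Lambda_{\zb/L}.
\]
If $\psi_1(\xb,h)\neq0$, then $\|\xb\|_\infty\leq3/2$, and $\tau_{\xb}h$ is supported in $[-3,3]^D$. In that case
\[
\prod_{j\geq2}\psi_j(\xb,h)=e^{i\om_1\cdot\xb}\prod_{j\geq2}\Fc h(\om_j).
\]
Since $\Omega_1$ has volume $1$, Fubini's theorem gives $\int\psi_1(\xb,h)e^{i\om_1\cdot\xb}\,d\xb=\Fc h(\om_1)$. Hence
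\[
\E U_{\zb}(p)=\int w^mp(h)\,d\Lambda_{\zb/L}+O(1/L),
\]
which proves \eqref{eq:local}.

Take $\Zc'=\Zc$ and $\phi_{\zb}=1$. The Riemann sums of a Lipschitz function converge at rate $1/L$, so $|\Zc|^{-1}\sum_{\zb}U_{\zb}(p)=\int w^mp(h)\,d\Lambda+\OP(\epsilon)$. Dividing by the same relation for $p=1$ finishes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:stability} and \ref{thm:subspace}}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
The implicit constants below depend only on the quantities listed in the statement, and $C$ is chosen last. Let $\Pc$ be the space of restrictions to $\Hc$ of the elements of $P_k$. It contains $1=Z_0^k$. Since $\Hc$ is the support of the law of $h$, the $L^2(\Q)$ norm is a norm on $\Pc$, and it is equivalent to the supremum norm. If two polynomials $p,q$ of degree at most $2k$ have the same frequency, then $M(pq^*)$ is their scalar product in $L^2(\Q)$.

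\emph{i) The bases.} By admissibility, the $p_{\et,j}$ span $\Pc$ for each $\et\in\Gamma$. Their Gram matrix has rank $\dim\Pc$, and it is estimated with an error of norm at most $I\theta$. By Weyl's inequality, for $C$ large, exactly $\dim\Pc$ estimated eigenvalues exceed $\kappa$, and these are bounded below by a positive constant. The $q_{\et,j}$ therefore have bounded coefficients, and their true Gram matrix is $\mathrm{Id}+O(\theta)$. So there is an orthonormal basis $(\tilde q_{\et,j})_j$ of $\Pc$ with $q_{\et,j}=\tilde q_{\et,j}+O(\theta)$ uniformly on $\Hc$.

\emph{ii) The eigenvector.} For $s\in\Pc$ and an orthonormal basis $(\tilde q_j)$ of $\Pc$, let
\[
E(s)=\sum_j\operatorname{dist}_{L^2(\Q)}(s\tilde q_j,\Pc)^2.
\]
This is a squared Hilbert--Schmidt norm, so it does not depend on the basis. It vanishes on constants.

Conversely, if $E(s)=0$, then $s\Pc\subseteq\Pc$, so all the powers $1,s,s^2,\dots$ belong to $\Pc$. They are linearly dependent, and $s$ takes finitely many values. As $s$ is continuous and $\Hc$ is connected, $s$ is constant. The kernel of $E$ is thus exactly $\C\cdot1$.

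By part i) and Pythagoras' theorem, the matrix of $\hat E_{\et}$ in the family $(q_{\et,l})_l$ differs by $O(\theta)$ from the matrix of $E$ in the basis $(\tilde q_{\et,l})_l$. The lowest eigenvalue of $E$ is simple. The Davis--Kahan theorem \cite{DK} gives numbers $c_{\et}$ of modulus $1$ with
\[
\hat s_{\et}=c_{\et}+O(\theta)\qquad\text{uniformly on }\Hc.
\]
If $\dim\Pc=1$, this follows directly from part i).

\emph{iii) The phases.} Choose $\tb$ such that $e^{i\delta t_d}$ is the phase of $\int\hat s_{\delta\one_d}(h)\,d\Q$ for each $d$. The first inequality in \eqref{eq:reader} then holds at the grid points of $\ell^1$-norm at most $\delta$. Suppose that it holds at $\et'$ and $\et''$, and let $\et=\et'+\et''$. Before the correction of $\hat s_{\et}$, we have
\[
\hat M(\hat s_{\et'}\hat s_{\et''}\hat s_{\et}^*)=e^{i\et\cdot\tb}\,\overline{c_{\et}}+O(\theta).
\]
The correction multiplies $\hat s_{\et}$ by the phase of this number, so afterwards $\hat s_{\et}=e^{i\et\cdot\tb}+O(\theta)$ on $\Hc$. A finite induction proves the first inequality in \eqref{eq:reader}. The second follows from \eqref{eq:H}, since $\Fc(\tau_{\tb}h)(\om)=e^{-i\om\cdot\tb}\Fc h(\om)$.

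\emph{iv) The subspace.} The polynomials $H_{\om}H_{\om'}^*$ have frequency $0$, bounded coefficients and degree at most $2k+2\leq m$. By \eqref{eq:reader}, the matrix of Step 2 equals
\[
\int\Fc_\Gamma(\tau_{\tb}h)\,\Fc_\Gamma(\tau_{\tb}h)^*\,d\Q+O(\theta).
\]
The main term has range $\Fc_\Gamma(\tau_{\tb}\Vc_\C)$, because $\Hc$ spans $\Vc$. Its eigenvalues do not depend on $\tb$, which acts by a diagonal unitary matrix. Weyl's inequality and the Davis--Kahan theorem give the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subspace}]
The degree $J3^J$ is admissible by Theorem \ref{thm:span}. Proposition \ref{prop:moments} gives $\theta=\OP(\epsilon)$. Hence $C\theta\leq\sqrt\epsilon\leq1/C$ with probability tending to $1$, and Theorem \ref{thm:stability} applies. On the complementary event we set $\tb=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:operator}}

\begin{proof}
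With probability tending to $1$, the polynomials $\hat s_{\et}$ and $H_{\om}$ are combinations of finitely many fixed monomials, with bounded coefficients. Proposition \ref{prop:moments} can therefore be applied to them monomial by monomial, although the coefficients depend on the data.

For iii), this gives $\hat M(\hat s_{\et}H_{\om})=M(\hat s_{\et}H_{\om})+\OP(\epsilon)$. By \eqref{eq:covariant},
\[
M(\hat s_{\et}H_{\om})=\int e^{-iL\et\cdot\ub}\,\hat s_{\et}(h)H_{\om}(h)\,d\Q,
\]
and \eqref{eq:reader} concludes.

For i) and ii), put $\varrho(\ub)=\int w^m\,d\Lambda_{\ub}$ and $a_{\ub}(\om)=e^{-i\om\cdot\tb}\Fc\bar h_{\ub}(\om)$. By \eqref{eq:slow}, the functions $\varrho$ and $\ub\mapsto\varrho(\ub)\bar h_{\ub}$ are Lipschitz. Since $\varrho>0$ on a compact cube, it is bounded below, and $\ub\mapsto\bar h_{\ub}$ is Lipschitz.

Apply \eqref{eq:local} to $H_{\om}$ with the weights $\phi_{\zb}$, and to $1$ with the weights $\phi_{\zb}\Fc\bar h_{\zb/L}(\om)$. Together with \eqref{eq:reader}, this yields
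\begin{equation}\label{eq:residual}
\frac1{|\Zc'|}\sum_{\zb\in\Zc'}\phi_{\zb}\big(U_{\zb}(H_{\om})-a_{\zb/L}(\om)U_{\zb}(1)\big)=\OP\big(|\Zc'|^{-1/2}+\epsilon\big).
\end{equation}

In case i), take $\Zc'=\Zc$ and $\phi_{\zb}=f_l(\zb/L)$. Then \eqref{eq:residual} says that the vector $(\Fc(\tau_{\tb}\bar\gamma_l)(\om))_l$ solves the system \eqref{eq:ls}, divided by $|\Zc|$, up to $\OP(\epsilon)$. By \eqref{eq:local}, the matrix of this normalized system converges in probability to $\int ff^T\varrho\,d\ub$, which is positive definite. This proves i).

In case ii), let $r=L^{-D/(D+2)}\asymp N^{-1/(D+2)}$. Take $\Zc'=\Zc_{\ub}$ and $\phi_{\zb}=1$. We have $|\Zc_{\ub}|\asymp(rL)^D=r^{-2}$ and $\epsilon=O(r)$, so \eqref{eq:residual} is $\OP(r)$. Replacing $a_{\zb/L}$ by $a_{\ub}$ costs a further $\OP(r)$, because $\E|U_{\zb}(1)|$ is bounded. Finally, the average of $U_{\zb}(1)$ over $\Zc_{\ub}$ tends to $\varrho(\ub)>0$ in probability. Dividing by it proves ii).
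\end{proof}

\subsection{Proof of Theorem \ref{thm:third}}

The plan is to send two of the three frequencies to infinity in opposite complex directions, along which the vector of transfer functions has an almost constant direction. The next lemma provides such points. It is in the spirit of H\"ormander's localizations at infinity \cite{Hor}. We write $[v]$ for the point of projective space defined by a nonzero vector $v$.

\begin{lemma}\label{lem:freeze}
Let $G$ be a nonzero vector with entries in $\Rc$. There are points $\ze_n\in\C^D$ and a constant vector $G_\infty\neq0$ such that, for every $\ze\in\C^D$, the vector $G(\ze_n+\ze)$ is nonzero for large $n$ and $[G(\ze_n+\ze)]\to[G_\infty]$.
\end{lemma}

\begin{proof}
For $\vb\in\R^D$, let $\varphi(\vb)=\log\sup_{\om\in\R^D}\|G(\om+i\vb)\|_2$. This function is finite, and it is convex by the three lines theorem. Compactness of the supports gives $\varphi(\vb)\leq c(1+\|\vb\|_2)$, so the convex function $\varphi$ is Lipschitz.

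Fix $n\geq1$ and consider
\[
\Delta_n(\vb)=\sum_{d=1}^D\big(\varphi(\vb+n\one_d)+\varphi(\vb-n\one_d)-2\varphi(\vb)\big)\geq0.
\]
The first differences of $\varphi$ with step $n$ are bounded. Hence the integral of $\Delta_n$ over $[0,r]^D$ is $O(r^{D-1})$ as $r\to\infty$, and there is $\vb_n$ with $\Delta_n(\vb_n)\leq1/n$.

Let $\la_n\in\R^D$ be a subgradient of $\varphi$ at $\vb_n$. The function
\[
\varphi_n(\vb)=\varphi(\vb_n+\vb)-\varphi(\vb_n)-\la_n\cdot\vb
\]
is convex and nonnegative. Its values at the points $\pm n\one_d$ add up to $\Delta_n(\vb_n)$. Thus $\varphi_n\leq1/n$ on $\{\|\vb\|_1\leq n\}$.

Choose $\ze_n$ with imaginary part $\vb_n$ and $\|G(\ze_n)\|_2\geq e^{\varphi(\vb_n)}/2$. The entire functions
\[
G_n(\ze)=e^{i\la_n\cdot\ze-\varphi(\vb_n)}\,G(\ze_n+\ze)
\]
satisfy $\|G_n(\ze)\|_2\leq e^{\varphi_n(\operatorname{Im}\ze)}$ and $\|G_n(0)\|_2\geq1/2$. By Montel's theorem, a subsequence converges locally uniformly to a nonzero entire function bounded by $1$. By Liouville's theorem, the limit is constant.
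\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:third}]
A change of variables shows that \eqref{eq:equiv} implies the equality of the cumulants. Conversely, assume that they are equal.

Write $h_{\xb}=\sum_jg_j(\xb)e_j$ in a basis of $\Vc$, and let $a=(\Fc e_j)_j$. For complex vectors $\ell_1,\ell_2$, for $\et\in\C^D$ and $\om\in\R^D$, define
\[
R(\ell_1,\ell_2;\et,\om)=\int(\ell_1\cdot g(\xb))(\ell_2\cdot g(\xb))\,\Fc h_{\xb}(\om)\,e^{-i(\et+\om)\cdot\xb}\,\rho(d\xb).
\]
This is bilinear in $(\ell_1,\ell_2)$, and it belongs to $\Rc$ as a function of $\et$. Define $g',a',R'$ likewise. Taking the Fourier transform of $K_3$ gives, for all real $\al,\be,\om$,
\begin{equation}\label{eq:K3}
R(a(\al),a(\be);\al+\be,\om)=R'(a'(\al),a'(\be);\al+\be,\om).
\end{equation}

\emph{i) Reduction to entire functions.} The functions $a,a'$ need not extend to $\C^D$, so we first replace them. A nonzero element of $\Rc$ vanishes only on a null subset of $\R^D$. Measurable functions modulo null sets therefore form a vector space over the field of fractions of $\Rc$.

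On the span of the $a_j$ and $a'_j$ over this field, choose a linear form $\Theta$ which is nonzero at both $a_1$ and $a'_1$. After clearing denominators, the vectors $\tilde a=(\Theta a_j)_j$ and $\tilde a'=(\Theta a'_j)_j$ have entries in $\Rc$, and both are nonzero.

For fixed $(\be,\om)$, equation \eqref{eq:K3} is a linear relation between the functions $a_j(\al)$ and $a_j'(\al)$, with coefficients in $\Rc$. Applying $\Theta$ replaces them by $\tilde a_j(\al)$ and $\tilde a'_j(\al)$. We then fix $(\al,\om)$ and do the same in the variable $\be$. By analytic continuation,
\begin{equation}\label{eq:K3bis}
R(\tilde a(\al),\tilde a(\be);\al+\be,\om)=R'(\tilde a'(\al),\tilde a'(\be);\al+\be,\om)
\end{equation}
for all $\al,\be\in\C^D$ and $\om\in\R^D$.

\emph{ii) Passing to the limit.} Apply Lemma \ref{lem:freeze} to
\[
G(\ze)=\tilde a(\ze)\otimes\tilde a(-\ze)\otimes\tilde a'(\ze)\otimes\tilde a'(-\ze).
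\]
The Segre map is a homeomorphism onto a closed set, so each factor converges projectively. There are thus nonzero vectors $\ell_\pm$, independent of $\al$ and $\be$, and nonzero scalars $c_n(\al),d_n(\be)$ such that
\[
\frac{\tilde a(\ze_n+\al)}{c_n(\al)}\to\ell_+,\qquad\frac{\tilde a(-\ze_n+\be)}{d_n(\be)}\to\ell_-
\]
for all $\al,\be\in\C^D$. The same holds with primes.

Put $W(\et,\om)=R(\ell_+,\ell_-;\et,\om)$ and define $W'$ similarly. Evaluate \eqref{eq:K3bis} at $(\ze_n+\al,-\ze_n+\be)$. The sum of these two points does not depend on $n$, so
\begin{equation}\label{eq:limit}
W(\al+\be,\om)+o(1)=\frac{c_n'(\al)}{c_n(\al)}\,\frac{d_n'(\be)}{d_n(\be)}\,\big(W'(\al+\be,\om)+o(1)\big).
\end{equation}

Let $\nu=(\ell_+\cdot g)(\ell_-\cdot g)\rho$ and define $\nu'$ similarly. A nonzero complex linear form vanishes only on a proper subspace of the real space $\Vc$. As the configurations are diffuse, $|\nu|$ has the same null sets as $|\rho|$, and $|\nu'|$ the same as $|\rho'|$. In particular $W(\cdot,0)=\Fc\nu$ and $W'(\cdot,0)=\Fc\nu'$ are nonzero. Let $r=\Fc\nu/\Fc\nu'$.

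Taking $\om=0$ in \eqref{eq:limit} shows that the scalar factor tends to $r(\al+\be)$ whenever $\Fc\nu'(\al+\be)\neq0$. This factor does not depend on $\om$, so
\begin{equation}\label{eq:W}
W(\et,\om)=r(\et)\,W'(\et,\om).
\end{equation}
It is also the product of a function of $\al$ and a function of $\be$. Therefore, as meromorphic functions,
\[
r(\al+\be)\,r(\al'+\be')=r(\al+\be')\,r(\al'+\be).
\]
Taking the logarithmic gradient in $\al$ shows that $\nabla r/r$ is constant. By Lemma \ref{lem:exp}, there are $c\neq0$ and $\tb\in\R^D$ with $\nu=c\,\tau_{\tb}\nu'$ and $r(\et)=ce^{-i\et\cdot\tb}$.

\emph{iii) Identifying the responses.} Equation \eqref{eq:W} now reads
\[
\int\Big(\Fc h_{\xb}(\om)-e^{i\om\cdot\tb}\Fc h'_{\xb-\tb}(\om)\Big)e^{-i(\et+\om)\cdot\xb}\,\nu(d\xb)=0
\]
for all $\et$. For each $\om$, the bracket vanishes $|\nu|$-almost everywhere. Using a countable dense set of $\om$ and continuity, we obtain $h_{\xb}=\tau_{-\tb}h'_{\xb-\tb}$ almost everywhere for $|\nu|$. The same then holds for $|\rho|$ and $|\tau_{\tb}\rho'|$, which have the same null sets as $|\nu|$.

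\emph{iv) Identifying the measure.} The equality of the cumulants becomes
\[
\int(\tau_{\xb}h_{\xb})^{\otimes3}\,(\rho-\tau_{\tb}\rho')(d\xb)=0.
\]
So \eqref{eq:K3} holds with $\rho-\tau_{\tb}\rho'$ in place of $\rho$ and with $0$ on the right. Apply the same form $\Theta$, evaluate at $(\ze_n+\al,-\ze_n+\be)$ with $\om=0$, and divide by $c_n(\al)d_n(\be)$. In the limit, the Fourier transform of $(\ell_+\cdot g)(\ell_-\cdot g)(\rho-\tau_{\tb}\rho')$ vanishes. The factor $(\ell_+\cdot g)(\ell_-\cdot g)$ is nonzero almost everywhere for both measures, so $\rho=\tau_{\tb}\rho'$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:second}}

\begin{proof}
Let $e$ be smooth and compactly supported with $\int e=1$. The functions $e,\partial_1e,\partial_2e$ are linearly independent; let $\Vc$ be their span. Let $\rho$ be the Lebesgue measure on the unit disc, and define on that disc
\[
h^\pm_{\xb}=e\pm(x_1\partial_2e-x_2\partial_1e).
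\]
Both configurations are diffuse. For a smooth compactly supported real function $\phi$, put $\psi(\xb)=\langle\tau_{\xb}e,\phi\rangle$. With the angular derivative $\partial_\vartheta=x_1\partial_2-x_2\partial_1$, we have
\[
\langle\tau_{\xb}h^\pm_{\xb},\phi\rangle=\psi(\xb)\mp\partial_\vartheta\psi(\xb).
\]
By rotation invariance, $\partial_\vartheta\psi$ and $\partial_\vartheta(\psi^2)$ have integral zero against $\rho$. Hence, for both signs,
\[
\langle K_1,\phi\rangle=\int\psi\,d\rho,\qquad
\langle K_2,\phi\otimes\phi\rangle=\int\big(\psi^2+(\partial_\vartheta\psi)^2\big)\,d\rho.
\]
The two configurations therefore share $K_1$ and, by polarization, $K_2$. In \eqref{eq:equiv}, the equality $\rho=\tau_{\tb}\rho$ forces $\tb=0$, whereas $h^+_{\xb}\neq h^-_{\xb}$ for every $\xb\neq0$.
\end{proof}

\end{document}
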